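# An Order Barrier for Sparsity- and Stability-Preserving Discretization of Passive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of passive systems can be discretized to any order so that it stays stable for every step size, or so that it stays sparse. We show that the two properties together limit the order to two. The result covers one-step and multistep schemes that act on linear networks as power series in the blocks of the model, are analytic in the step size, and have a simple principal root. Suppose such a scheme has order at least three and updates each node from data at most $r$ hops away, on a graph of diameter larger than $2r$. If it is stable for all steps up to $h$ on all passive networks whose subsystem and coupling matrices have norm at most $\ell$, then $h\ell\le(3r+1)/2$. For bounded degree and $r\ge3$, explicit methods reach this bound up to a constant factor. Order two is attained with $r=1$ and no step restriction. As a corollary, the Sheng–Suzuki barrier for splitting methods follows from stability, with no assumption on the signs of the coefficients. The barrier concerns the full passive class: order three is possible if all couplings are symmetric, or if all are skew-symmetric.

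## I. Introduction

In continuous time (CT), passive subsystems joined by passive couplings form a stable network however strong the couplings are, and the model inherits the sparsity of the graph. Martinelli, Aboudonia and Lygeros [1] observe that discretization tends to destroy one of these two properties. They therefore develop decentralized dissipativity conditions directly in discrete time (DT), and these conditions bound the weighted degree of each node. Their starting point raises a basic question. Is the loss of stability or sparsity a defect of the available techniques, or is it unavoidable?

Each property is easy to keep on its own. Gauss and Radau methods have arbitrary order and are stable for every step size, but they produce dense models [2]. Explicit methods produce sparse models and need small steps. Discretizations with a prescribed sparsity pattern are studied in [3], [4], and discretizations with an energy balance in, *e.g.*, [5], [6]. Strang splitting [7] over an edge colouring keeps both properties and has order two.

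The closest earlier results are two classical barriers. Dahlquist [8] proved that A-stable linear multistep methods have order at most two, a limit that disappears once internal stages are allowed. Sheng [9] and Suzuki [10] proved that positive combinations of products of forward subflows have order at most two; see [11], [12] for refinements. The latter is a statement about signs in one family of formulas, and a negative weight does not by itself cause instability. It leaves open extrapolated splittings, alternating-direction and additive Runge–Kutta methods [13], a fixed number of Schwarz or waveform iterations, and their multistep versions. To our knowledge, no barrier has been derived from stability and sparsity for a class containing all of these.

Our contributions, for the class of schemes defined in Section II, are the following.

1. A stable scheme of order at least three is *exact* on stationary modes, including their group velocity.
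2. If such a scheme is local, it obeys a Courant–Friedrichs–Lewy (CFL) condition [14], whatever local implicit or exact solves it uses. Unconditional stability therefore limits the order to two.
3. Order two is attained on every graph with the original sparsity pattern, and the CFL bound has the right order of magnitude.
4. The Sheng–Suzuki barrier holds with stability in place of positivity.

Section II introduces the model. Section III proves the exactness property. Section IV derives the barrier and discusses its hypotheses, and Section V applies it to splitting methods. The Appendixes contain three matrix facts and the constructions that delimit the barrier.

*Notation.* The imaginary unit is $\mathrm i$, the conjugate transpose is $A^*$, the spectral norm is $\|A\|$, and the spectral radius is $\operatorname{spr}A$. A matrix is *dissipative* if $A+A^*\preceq0$. An eigenvalue is *simple* if its algebraic multiplicity is one. A vector of ones is $\mathbf 1$.

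## II. Passive Networks and Their Discretizations

### A. Network Model

Fix a connected undirected graph with $N\ge2$ nodes and maximum degree $\Delta$. A *component* $e$ is either a singleton $\{i\}$, called a subsystem, or an edge $\{i,j\}$, called a coupling. Node $i$ has a state of arbitrary dimension $n_i$, and $E_i$ is the projection onto that state.

A *network* is a family $\mathbf A=(A_e)$ of block matrices, where $A_e$ vanishes outside the blocks indexed by $e\times e$. We use bold letters for families and plain letters for their sums. The dynamics is

$$\dot x=Ax,\qquad A=\sum_eA_e, \tag{1}$$

and we set $\|\mathbf A\|=\max_e\|A_e\|$.

**Definition 1.** The network $\mathbf A$ is *passive* if every $A_e$ is dissipative.

For example, take passive subsystems in energy coordinates, $\dot x_i=A_ix_i+G_iu_i$ and $y_i=G_i^\top x_i$. Couple them by $u_i=\sum_jY_{ij}(y_j-y_i)$, with admittances $Y_{ij}=Y_{ji}$ such that $Y_{ij}+Y_{ij}^\top\succeq0$. This gives (1) with

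$$A_{\{i,j\}}=-\begin{bmatrix}G_i\\-G_j\end{bmatrix}Y_{ij}\begin{bmatrix}G_i\\-G_j\end{bmatrix}^\top .$$

Scalar weights, as in [1], give symmetric couplings. Lossless interconnections give skew-symmetric ones. Resistive–inductive AC lines have both parts.

### B. Discretization Schemes

Let $\mathbf Z=h\mathbf A$, where $h$ is the step size. A *letter* is a triple $\alpha=(e,i,j)$ with $i,j\in e$, and it selects the block $Z_\alpha=E_iZ_eE_j$. A *walk* of length $|\pi|=n$ from $i_n$ to $i_0$ is a word $\pi=\alpha_1\cdots\alpha_n$ with $\alpha_t=(e_t,i_{t-1},i_t)$. We set $Z^\pi=Z_{\alpha_1}\cdots Z_{\alpha_n}$. Each node $i$ also has a walk of length zero, with $Z^\pi=E_i$.

A *walk series* is an expression

$$F(\mathbf Z)=\sum_\pi C_\pi\otimes Z^\pi,\qquad \sum_\pi\|C_\pi\|\,\varrho^{|\pi|}<\infty\ \text{ for some }\varrho>0. \tag{2}$$

The complex matrices $C_\pi$ may depend on the graph and its labelling in any way, but not on the entries or dimensions of $\mathbf Z$. We write $O(n)$ for a series containing only walks of length at least $n$.

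Suppose node $i$ stores $m_i$ vectors of dimension $n_i$, such as past values or auxiliary variables. Then $C_\pi\in\mathbb C^{m_i\times m_j}$ for a walk from $j$ to $i$, and the DT model is $\xi^+=F(h\mathbf A)\xi$.

**Definition 2.** A *scheme* is a series (2) whose length-zero coefficient at each node has $1$ as a simple eigenvalue, called the principal root.

- It has *order at least $p$* if there is a walk series $S$, with coefficients of size $m_i\times1$ and a nonzero length-zero coefficient at every node, such that
$$F(\mathbf Z)S(\mathbf Z)=S(\mathbf Z)e^{Z}+O(p+1). \tag{3}$$
- It is *$r$-local* if $C_\pi=0$ whenever $\pi$ visits a node at distance greater than $r$ from the node where $\pi$ ends.
- It is *$\tau$-stable* if, for every real passive $\mathbf Z$ with $\|\mathbf Z\|\le\tau$, the function $t\mapsto F(t\mathbf Z)$ continues analytically along $[0,1]$ and has spectral radius at most one there.
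- It is *unconditionally stable* if it is $\tau$-stable for every $\tau$.

The norm in (2) is submultiplicative, and the nonconstant part of a series has small norm when $\varrho$ is small. Walk series are therefore closed under sums, products, inverses (when the constant term is invertible), and holomorphic functional calculus. Any fixed formula built from multiplications by blocks, implicit solves, and exponentials of subnetworks has the form (2). Transposes and norms of blocks are excluded: a scheme commutes with changes of coordinates inside each subsystem, so it does not use the storage functions.

The root condition holds for consistent one-step methods and for consistent zero-stable linear multistep methods. The series $S$ is the starting procedure, and (3) includes effective order after pre- and post-processing. Stability is required only in the spectral sense, so no Lyapunov function is prescribed.

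**Remark 1.** Stability extends to complex networks. The real representation of a complex passive $\mathbf Z$ is passive and has the same norm. It is similar, node by node, to $\mathbf Z\oplus\overline{\mathbf Z}$. Series (2) respect such similarities and direct sums, and so do their continuations in $t$. Since uncoupled states can be added as a direct summand, we may also allow $n_i=0$.

## III. Rigidity of Third-Order Schemes

Locality plays no role in this section. Let $\mathfrak A$ be the algebra of finite walk series with scalar coefficients. Its unit is $\sum_iE_i$, and $Z=\sum_\alpha Z_\alpha$ is an element of degree one.

### A. Modified Generator

We first eliminate the auxiliary variables, in the spirit of Kirchgraber's underlying one-step method [15].

**Lemma 1.** Let $F$ be a scheme of order at least three that is $\tau$-stable for some $\tau>0$. There is a scalar walk series $\Omega=Z+O(4)$ such that, for all sufficiently small $\|\mathbf Z\|$:

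(a) the eigenvalues of $F(\mathbf Z)$ in a fixed disc around $1$ are those of $e^{\Omega(\mathbf Z)}$, with the same multiplicities;

(b) if $\mathbf Z$ is passive, every eigenvalue of $\Omega(\mathbf Z)$ has nonpositive real part.

*Proof.* Take a circle that separates $1$ from the other eigenvalues of $F(0)$. The Riesz projector $\Pi=\frac1{2\pi\mathrm i}\oint(\zeta-F)^{-1}d\zeta$ is a walk series, and it has rank $\sum_in_i$ for small $\mathbf Z$. Put $\tilde S=\Pi S$. By (3), $\tilde S(0)=S(0)$.

Let $\Lambda$ be a constant node-wise left inverse of $S(0)$. Then $\Lambda\tilde S$ is invertible, so the columns of $\tilde S$ form a basis of the range of $\Pi$. Hence $F\tilde S=\tilde SG$ with $G=(\Lambda\tilde S)^{-1}\Lambda F\tilde S$.

Multiplying (3) by $\Pi$ gives $F\tilde S=\tilde Se^Z+O(4)$, so $G=e^Z+O(4)$. The series $\Omega=\log G$ satisfies (a), and stability gives (b). ∎

### B. Error Terms Compatible with Stability

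A small example shows why errors of degree four are dangerous. The matrices

$$Z_1=\begin{bmatrix}0&-\varepsilon\\ \varepsilon&-w\end{bmatrix},\qquad Z_2=\begin{bmatrix}0&\varepsilon\\-\varepsilon&0\end{bmatrix}$$

are dissipative when $\operatorname{Re}w\ge0$, and their sum annihilates $x=(1,0)^\top$. An error term $cZ_1^4$ acts on this stationary mode through $c\,x^*Z_1^4x=-c\,\varepsilon^2w^2+O(\varepsilon^4)$. Since $w^2$ takes every argument, no $c\ne0$ is always damping.

The same mechanism underlies boundary rigidity theorems for holomorphic maps, such as that of Burns and Krantz [16]. We now apply it to an arbitrary error term.

**Lemma 2.** Let $P\in\mathfrak A$ be homogeneous of degree $n$. Suppose one of the following holds for every passive complex network $\mathbf Z$ such that $\ker Z$ is spanned by a single vector $x$:

(a) $n\ge4$ and $\operatorname{Re}\,x^*P(\mathbf Z)x\le0$;

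(b) $n\ge3$ and $\operatorname{Re}\,x^*P(\mathbf Z)x=0$.

Then $P=ZP_1+P_2Z$ for some $P_1,P_2\in\mathfrak A$ homogeneous of degree $n-1$.

*Proof. Step 1: test networks.* Fix $\mathcal X=\bigoplus_i\mathbb C^{n_i}$. Let $\mathcal W$ be the complex vector space of families $\mathbf V=(V_e)$ of maps $\mathbb C^N\to\mathcal X$ such that $V_e$ vanishes outside the blocks $e\times e$ and $\sum_eV_e\mathbf 1=0$.

Take $\mathbf V\in\mathcal W$ and a passive network $\mathbf B$ on $\mathcal X$. Give each node one extra scalar state, and define on $\mathbb C^N\oplus\mathcal X$

$$Z_e=\begin{bmatrix}-\delta L_e&-\varepsilon V_e^*\\ \varepsilon V_e&B_e-\delta\sum_{i\in e}E_i\end{bmatrix},\qquad \delta,\varepsilon>0 .$$

Here $L_e$ is the Laplacian of the single edge $e$, and $L_e=0$ for a subsystem. This network is passive, and $x=(\mathbf 1,0)$ satisfies $Zx=0$. Since the graph is connected, $x$ spans $\ker(Z+Z^*)$, which contains $\ker Z$. The hypothesis therefore applies, and by continuity it also holds for $\delta=0$.

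Set $\delta=0$ and write $P=\sum_\pi c_\pi Z^\pi$. The upper left blocks now vanish, and each passage between $\mathbb C^N$ and $\mathcal X$ costs a factor $\varepsilon$. Thus

$$x^*P(\mathbf Z)x=-\varepsilon^2\,\Sigma(\mathbf V,\mathbf B,\mathbf V)+O(\varepsilon^4),$$

where

$$\Sigma(\mathbf W,\mathbf B,\mathbf V)=\sum_\pi c_\pi\,\mathbf 1^*(W^*)_{\alpha_1}B_{\alpha_2}\cdots B_{\alpha_{n-1}}V_{\alpha_n}\mathbf 1$$

and $(W^*)_{(e,i,j)}$ is the $(i,j)$ block of $W_e^*$. Hence $\operatorname{Re}\Sigma(\mathbf V,\mathbf B,\mathbf V)\ge0$, with equality in case (b).

*Step 2: $\Sigma$ vanishes.* Let every $B_e$ be Hermitian and negative semidefinite. Then $w\mathbf B$ is passive for $\operatorname{Re}w\ge0$, and replacing $\mathbf B$ by $w\mathbf B$ multiplies $\Sigma$ by $w^{n-2}$. In case (a), $w^{n-2}$ takes every argument. In case (b), it takes an interval of arguments. In both cases $\Sigma(\mathbf V,\mathbf B,\mathbf V)=0$.

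A complex polynomial in $\mathbf B$ that vanishes on an open set of Hermitian families vanishes identically. Polarizing in $\mathbf V$, we obtain

$$\Sigma(\mathbf W,\mathbf B,\mathbf V)=0\quad\text{for all }\mathbf V,\mathbf W\in\mathcal W\text{ and all networks }\mathbf B .$$

Now let $\mathbf B$ be any network, passive or not, and suppose $B\xi=0$ and $B^*\eta=0$. The families

$$V_e=B_e\operatorname{diag}(\xi_1,\dots,\xi_N),\qquad W_e=B_e^*\operatorname{diag}(\eta_1,\dots,\eta_N)$$

belong to $\mathcal W$. For them, $\Sigma(\mathbf W,\mathbf B,\mathbf V)=\eta^*P(\mathbf B)\xi$. Consequently,

$$B\xi=0\ \Longrightarrow\ P(\mathbf B)\xi\in\operatorname{range}B. \tag{4}$$

*Step 3: from matrices to polynomials.* We use a quotient construction familiar from noncommutative Nullstellensätze [17]. Let $\mathfrak A_{>n}$ be the span of the walks longer than $n$, and let $\mathfrak M=\mathfrak A/(\mathfrak AZ+\mathfrak A_{>n})$. This left module is finite-dimensional. Left multiplication by the letters defines a network on $\mathfrak M=\bigoplus_iE_i\mathfrak M$, and the class $\xi$ of the unit satisfies $Z\xi=0$.

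By (4), $P\in Z\mathfrak A+\mathfrak AZ+\mathfrak A_{>n}$. Taking the terms of degree $n$ proves the claim. ∎

### C. Exactness on Stationary Modes

Order three prescribes only finitely many Taylor coefficients of a scheme. The next result shows that, on stationary modes, stability prescribes all the others.

**Theorem 1.** Let $F$ be a scheme of order at least three that is $\tau$-stable for some $\tau>0$. Let $\mathbf A(k)$ be a family of complex networks, holomorphic near $k_0$, such that $A(k)$ has a simple eigenvalue $\mu(k)$ with $\mu(k_0)=0$. Then, for every sufficiently small $h>0$ and for $k$ near $k_0$, the matrix $F(h\mathbf A(k))$ has a simple eigenvalue $\zeta(h,k)$ with

$$\zeta(h,k_0)=1,\qquad \partial_k\zeta(h,k_0)=h\,\mu'(k_0). \tag{5}$$

*Proof.* Let $\Omega$ be as in Lemma 1. Near a network for which zero is a simple eigenvalue of $A$, denote that eigenvalue by $\mu(\mathbf A)$. The matrix $h^{-1}\Omega(h\mathbf A)=A+O(h^3)$ has a simple eigenvalue $\nu(h,\mathbf A)$, holomorphic in both arguments, with $\nu(0,\mathbf A)=\mu(\mathbf A)$.

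We repeatedly replace $\Omega$ by a conjugate $U^{-1}\Omega U$, which leaves $\nu$ unchanged. If $U=1+P$ with $P\in\mathfrak A$ homogeneous of degree $n-1\ge3$, then

$$U^{-1}\Omega U=\Omega+ZP-PZ+O(n+1). \tag{6}$$

*Step 1: for every $n\ge4$, $\Omega$ is conjugate to $\Phi Z+O(n)$ with $\Phi\in\mathfrak A$.*

This holds for $n=4$. Suppose $\Omega=\Phi Z+Q+O(n+1)$ with $Q$ homogeneous of degree $n$. Let $\mathbf A$ be passive, with $\ker A$ spanned by a unit vector $x$. By Fact 1 in Appendix I, zero is simple and $x^*A=0$.

Let $y(h)$ be the left eigenvector for $\nu$, normalized by $y(h)^*x=1$. Then $y(h)=x+O(h)$, and

$$\nu(h,\mathbf A)=y(h)^*h^{-1}\Omega(h\mathbf A)x=h^{n-1}x^*Q(\mathbf A)x+O(h^n). \tag{7}$$

Lemma 1(b) gives $\operatorname{Re}x^*Q(\mathbf A)x\le0$, so $Q=ZP_1+P_2Z$ by Lemma 2(a). By (6), conjugation with $1-P_1$ replaces $Q$ by $(P_1+P_2)Z$. This completes the induction.

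Since (7) holds for every $n$ and $\nu$ is holomorphic in $h$,

$$\nu(h,\mathbf A)=0\quad\text{whenever }\mathbf A\text{ is passive and }\dim\ker A=1. \tag{8}$$

*Step 2: an auxiliary observation.*

For $\Psi\in\mathfrak A$, let $\nu_\Psi(h,\mathbf A)$ be the eigenvalue of $A+hA\Psi(h\mathbf A)A$ that continues $\mu(\mathbf A)$. At a network with $\mu(\mathbf A)=0$, the left and right null vectors of $A$ are also null vectors of this matrix. Every term in the differential of $A\Psi A$ keeps a factor $A$ at one end. Fact 2 therefore gives

$$\nu_\Psi=0\quad\text{and}\quad d_{\mathbf A}\nu_\Psi=d\mu\qquad\text{wherever }\mu=0 . \tag{9}$$

*Step 3: for every $n\ge4$, $\Omega$ is conjugate to $Z+Z\Psi Z+O(n)$ with $\Psi\in\mathfrak A$.*

This holds for $n=4$. Assume it for $n$. The argument of Step 1 puts the remainder of degree $n$ in the form $PZ$, with $P$ homogeneous of degree $n-1$:

$$\Omega=Z+Z\Psi Z+PZ+O(n+1).$$

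Take $\mathbf A$ and $x$ as in Step 1. Let $\mathbf A^\omega$ be obtained by adding $\mathrm i\omega E_i$ to each subsystem $A_{\{i\}}$. Then $x$ is a left and right eigenvector of $A^\omega=A+\mathrm i\omega I$ with eigenvalue $\mathrm i\omega$. By Fact 2,

$$\nu(h,\mathbf A^\omega)=\nu_\Psi(h,\mathbf A^\omega)+h^{n-1}\,\mathrm i\omega\,x^*P(\mathbf A^\omega)x+O(h^n).$$

All terms are holomorphic in $(h,\omega)$, so we may differentiate in $\omega$. Using (9),

$$\partial_\omega\nu(h,\mathbf A^\omega)\big|_{\omega=0}=\mathrm i+\mathrm i\,h^{n-1}x^*P(\mathbf A)x+O(h^n). \tag{10}$$

The network $\mathbf A^\omega$ is passive for real $\omega$ of either sign. By Lemma 1(b) and (8), $\operatorname{Re}\nu$ has a local maximum at $\omega=0$. The real part of (10) thus vanishes for all small $h>0$, which gives $\operatorname{Re}\,x^*(\mathrm iP)(\mathbf A)x=0$.

Lemma 2(b) yields $P=ZP_1+P_2Z$, so $PZ=ZP_1Z+P_2Z^2$. By (6), conjugation with $1+P_2Z$ replaces this term by $Z(P_1+P_2)Z$. This completes the induction.

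*Step 4: conclusion.*

By Step 3 and (9), the function $\nu(h,\mathbf A(k))-\mu(k)$ and its $k$-derivative are $O(h^{n-1})$ at $k_0$, for every $n$. Both are holomorphic in $h$, so both vanish. Hence $\zeta=e^{h\nu}$ satisfies (5).

For small $h>0$, the other eigenvalues of $\Omega(h\mathbf A(k_0))$ are small and nonzero. By Lemma 1(a), $\zeta$ is a simple eigenvalue of $F$. ∎

## IV. Sparsity and Step Size

### A. The Barrier

Theorem 1 forces certain waves to travel at their exact speed, while a local scheme moves information by at most $r$ hops per step. We now show that the two are incompatible for large steps.

A *thick ring* consists of $M$ cyclically ordered layers of $b$ nodes, with each node joined to all nodes in the two adjacent layers. Its degree is $\Delta=2b$, and $b=1$ gives an ordinary ring.

**Theorem 2.** Let $r\ge1$, and let $F$ be an $r$-local, $\tau$-stable scheme of order at least three.

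(i) If the graph has diameter at least $2r+1$, then $\tau\le(3r+1)/2$.

(ii) If the graph is a thick ring with at least $2r+2$ layers, then $\tau\le r/\Delta$.

In particular, on any of these graphs, an unconditionally stable $r$-local scheme has order at most two.

*Proof. Step 1: a travelling wave.* We use $Mb$ complex scalar states, called *sites*, arranged in $M$ cyclic layers of $b$ sites.

In case (ii), the sites are the nodes, and we put $\rho=r$.

In case (i), put $b=1$, $M=4r+4$ and $\rho=3r+1$. Choose a shortest path $i_0,\dots,i_{2r+1}$ between two nodes at distance $2r+1$. Fold the ring of sites onto this path, so that node $i_t$ holds the sites $t$ and $-1-t$ modulo $M$. The other nodes hold no site.

In both cases the following holds.

> (∗) The sites held within distance $r$ of the node holding a site $s$ lie in a proper arc of layers, which extends at most $\rho$ layers on either side of $s$.

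This is clear in case (ii). In case (i), we may assume by symmetry that $s$ is held by $i_t$ with $t\le r$. The sites in question are then $-1-t-r,\dots,t+r$. They omit the sites of $i_{2r+1}$, and they lie within $2t+r+1\le\rho$ of $s$.

Fix $0<k_0<\pi/(2M)$, let $\mathsf C$ be the cyclic shift of the layers, and set

$$A(k)=\big(e^{\mathrm ik}\mathsf C-e^{-\mathrm ik}\mathsf C^{-1}\big)\otimes\mathbf 1\mathbf 1^\top-2\mathrm ib\sin k_0\,I .$$

Assign each entry to the component formed by the nodes that hold its two sites. This defines a network $\mathbf A(k)$. For real $k$ its components are skew-Hermitian, so it is passive, and $\|\mathbf A(k)\|\le\ell:=1+2b\sin k_0$.

The eigenvalues of $A(k)$ are $2\mathrm ib\,(\sin(k+2\pi l/M)-\sin k_0)$ for $0\le l<M$, together with $-2\mathrm ib\sin k_0$ when $b>1$. By the choice of $k_0$, only the one with $l=0$ vanishes at $k_0$. Its derivative there is $\mathrm iv$, where $v=2b\cos k_0$.

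*Step 2: locality bounds the speed.* Expand the block of $F(h\mathbf A(k))$ from site $s'$ to site $s$ by (2). Each term follows a route through the sites. It depends on $k$ only through $e^{\mathrm ik\delta}$, where $\delta$ is the net number of layers travelled.

By locality and (∗), the route cannot wind around the ring. Hence $\delta=\delta(s,s')$ depends only on the endpoints, and $|\delta|\le\rho$. For small $h$, therefore,

$$F(h\mathbf A(k))_{ss'}=e^{\mathrm i(k-k_0)\delta(s,s')}\,F(h\mathbf A(k_0))_{ss'} , \tag{11}$$

where we take $\delta=0$ for blocks that have no terms.

For real $k$, identity (11) extends to all $h\in[0,\tau/\ell]$ by analyticity. Denote its right side by $F(h,k)$, which is defined for every complex $k$.

With $w=e^{-\mathrm i(k-k_0)}$, the matrix $w^\rho F(h,k)$ is a polynomial in $w$. By stability, its spectral radius is at most one for $|w|=1$. Fact 3 gives

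$$\operatorname{spr}F(h,k_0-\mathrm i\kappa)\le e^{\rho\kappa},\qquad\kappa\ge0 . \tag{12}$$

*Step 3: the speed stays exact for large steps.* Let $\chi(\zeta,h,k)=\det(\zeta I-F(h,k))$. For small $h>0$, Theorem 1 shows that at the point $(1,h,k_0)$,

$$\chi=0,\qquad \partial_k\chi+\mathrm ihv\,\partial_\zeta\chi=0,\qquad\partial_\zeta\chi\ne0 .$$

These three quantities are analytic in $h$ on $[0,\tau/\ell]$. The two equalities thus hold on the whole interval, and the inequality fails at only finitely many points.

At every other $h$, the implicit function theorem gives an eigenvalue $1+\mathrm ihv(k-k_0)+O(|k-k_0|^2)$. At $k=k_0-\mathrm i\kappa$ it equals $1+hv\kappa+O(\kappa^2)$. Comparing with (12) as $\kappa\to0$ gives $hv\le\rho$.

Let $h\to\tau/\ell$ and then $k_0\to0$. We obtain $2b\tau\le\rho$, which proves both (i) and (ii). ∎

### B. Matching Constructions

Order two can be reached without enlarging the sparsity pattern. The scheme below is a network form of classical ideas of Du Fort and Frankel [18], Peaceman and Rachford [19], and wave digital filtering [20]. We include it to show that the barrier is sharp.

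**Proposition 1.** On every graph there is a $1$-local, unconditionally stable scheme of order at least two.

*Proof.* Node $i$ keeps one copy $\xi_{i,e}$ of its state for each of the $m_i$ components containing it. Let $\xi_e$ collect the copies that belong to $e$, and use the norm $\sum_im_i^{-1}\sum_{e\ni i}\|\xi_{i,e}\|^2$. Let $J$ copy each state and let $J^\dagger$ average the copies. Define $(W\xi)_{i,e}=m_i(Z_e\xi_e)_i$ and

$$F=(2JJ^\dagger-I)\,(I-\tfrac12W)^{-1}(I+\tfrac12W).$$

Each component takes a midpoint step on its own copies, and each node then reflects its copies about their mean. The scheme is therefore $1$-local, and its principal root is simple.

In the chosen norm the reflection is an isometry, and $\langle\xi,W\xi\rangle=\sum_e\xi_e^\top Z_e\xi_e\le0$. Hence $F$ is analytic in $h\ge0$ and is a contraction.

For the order, write $\mathcal DY=WY-YZ$, so that $e^{-W}Ye^Z=e^{-\mathcal D}Y$. Since $J^\dagger WJ=Z$, we have $J^\dagger\mathcal DJ=0$. The reflection thus fixes $J$ and negates $\mathcal DJ$. With $S=e^{-W}(J+\frac12\mathcal DJ)e^{Z/2}$,

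$$FS=\big(J-\tfrac12\mathcal DJ\big)e^{Z/2}+O(3),\qquad Se^Z=\big[e^{-\mathcal D}(1+\tfrac12\mathcal D)J\big]e^{Z/2}.$$

These agree up to $O(3)$, because $e^{-t}(1+t/2)=1-t/2+O(t^3)$. ∎

**Proposition 2.** For $r\ge3$ there is an explicit $r$-local scheme of order three that is $\tau$-stable with $\tau=\lfloor r/3\rfloor/(\Delta+1)$.

*Proof.* Tadmor [21] proved that $T_3(Z)=I+Z+Z^2/2+Z^3/6$ is a contraction whenever $Z$ is dissipative and $\|Z\|\le1$. Take $F=T_3(Z/q)^q$ with $q=\lfloor r/3\rfloor$. Each node lies in at most $\Delta+1$ components, so $\|Z\|\le(\Delta+1)\|\mathbf Z\|$ by the Cauchy–Schwarz inequality. ∎

On the thick rings of Theorem 2, the best stability range at order three therefore lies between $\lfloor r/3\rfloor/(\Delta+1)$ and $r/\Delta$. For $r\ge3$, local implicit solves, exact local flows and memory improve on an explicit method by at most an absolute factor.

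### C. Discussion

*Nonlinear Systems.* Theorem 2 tests only linear networks. It applies to every method for nonlinear passive networks that reduces to a scheme on linear ones. In particular, no such method that is local and of order three can retain a positive definite, nonincreasing storage function for all step sizes.

*Role of the Degree.* For networks with $\|\mathbf A\|\le\ell$, part (ii) reads $h\ell\Delta\le r$. The sufficient conditions of [1] also become more restrictive as the weighted degree grows. For high-order sparse models of general passive networks, a restriction of this kind is necessary. By Proposition 1, it is not needed at order two.

*Role of the Couplings and of the Storage.* Lemma 2 uses couplings that range from purely resistive to purely lossless, and it uses the form (2). Neither hypothesis can be dropped. The next result combines known techniques and is proved in Appendix II.

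**Proposition 3.** In each of the following settings there is a one-step discretization of order at least three that is contractive for every step size and is local, with a radius depending only on $\Delta$:

(a) passive networks whose couplings are all symmetric;

(b) passive networks whose couplings are all skew-symmetric;

(c) all passive networks, if the formula may use the norms of the components.

Part (a) includes linear passive subsystems under the scalar Laplacian coupling of [1].

*Role of the Principal Root.* One can run two independent second-order models with different steps and extrapolate their outputs without feeding the result back. This improves the accuracy of the output, but each mode is then represented twice, each time to second order. The principal root of the combined model is double, so Theorem 2 does not exclude this procedure.

## V. Application to Splitting Methods

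Consider $\dot x=(X+Y)x$, with the step size absorbed into $X$ and $Y$. A *splitting formula of depth $r$* is an $m\times m$ block matrix $F(X,Y)$ whose blocks are finite complex linear combinations of products of at most $r$ factors. Each factor has the form $\varphi(X)$ or $\varphi(Y)$, with its own function $\varphi$ holomorphic near the closed left half-plane. This allows explicit evaluations, resolvents, and subflows with positive, negative or complex times. Order is defined by (3), with $Z=X+Y$ and $S$ a polynomial in $X$ and $Y$.

**Corollary 1.** Let $F$ be a splitting formula of depth $r$ and order at least three, and suppose $1$ is a simple eigenvalue of the $m\times m$ matrix $F(0,0)$. Then there are real dissipative matrices $X$ and $Y$, of norm at most $r+1$, such that $\operatorname{spr}F(X,Y)>1$.

*Proof.* Take a ring with $2r+2$ nodes and number its edges consecutively. Let $X$ be the sum of all subsystems and all odd couplings, and let $Y$ be the sum of the even couplings. Each is block diagonal over disjoint pairs of adjacent nodes, so every factor moves information by at most one hop. Thus $F$ defines an $r$-local scheme of order at least three, analytic in $h\ge0$ on passive networks.

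By Theorem 2(ii), this scheme is not $\tau$-stable for $\tau=(r+1)/2$. A network that violates stability gives dissipative $X$ and $Y$ of norm at most $2\tau$. ∎

A consistent positive combination of products of forward subflows is a contraction. Corollary 1 therefore contains the Sheng–Suzuki barrier [9], [10], including its version for effective order. It also shows that negative weights, resolvent stages, complex coefficients and memory of past steps cannot produce a third-order formula, with a simple principal root, that is stable on all dissipative pairs.

## VI. Conclusion

For the schemes of Definition 2, sparsity and unconditional stability on all passive networks are compatible up to order two and no further. From order three onwards, stability forces stationary waves to travel at their exact speed, and locality turns this into a CFL condition.

Several questions remain open. We do not know the optimal constant in that condition, or whether the barrier persists when the subsystem dimension is fixed in advance. We also do not know whether the simple-root assumption can be removed when order is defined by (3).

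## References

[1] A. Martinelli, A. Aboudonia, and J. Lygeros, "Interconnection of (Q,S,R)-dissipative systems in discrete time," arXiv:2311.08088, 2023.

[2] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed. Springer, 1996.

[3] M. Farina, P. Colaneri, and R. Scattolini, "Block-wise discretization accounting for structural constraints," *Automatica*, vol. 49, 2013.

[4] M. Souza, J. C. Geromel, P. Colaneri, and R. N. Shorten, "Discretisation of sparse linear systems: An optimisation approach," *Systems & Control Letters*, vol. 80, 2015.

[5] E. Celledoni and E. H. Høiseth, "Energy-preserving and passivity-consistent numerical discretization of port-Hamiltonian systems," arXiv:1706.08621, 2017.

[6] M. Ehrhardt and M. T. Hoang, "Structure-preserving nonstandard finite difference methods for port-Hamiltonian systems," arXiv:2611.38472, 2026.

[7] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, 1968.

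[8] G. Dahlquist, "A special stability problem for linear multistep methods," *BIT*, vol. 3, 1963.

[9] Q. Sheng, "Solving linear partial differential equations by exponential splitting," *IMA J. Numer. Anal.*, vol. 9, 1989.

[10] M. Suzuki, "General theory of fractal path integrals with applications to many-body theories and statistical physics," *J. Math. Phys.*, vol. 32, 1991.

[11] D. Goldman and T. J. Kaper, "Nth-order operator splitting schemes and nonreversible systems," *SIAM J. Numer. Anal.*, vol. 33, 1996.

[12] S. Blanes and F. Casas, "On the necessity of negative coefficients for operator splitting schemes of order higher than two," *Appl. Numer. Math.*, vol. 54, 2005.

[13] A. Sandu and M. Günther, "A generalized-structure approach to additive Runge–Kutta methods," *SIAM J. Numer. Anal.*, vol. 53, 2015.

[14] R. Courant, K. Friedrichs, and H. Lewy, "Über die partiellen Differenzengleichungen der mathematischen Physik," *Math. Ann.*, vol. 100, 1928.

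[15] U. Kirchgraber, "Multi-step methods are essentially one-step methods," *Numer. Math.*, vol. 48, 1986.

[16] D. M. Burns and S. G. Krantz, "Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary," *J. Amer. Math. Soc.*, vol. 7, 1994.

[17] J. W. Helton and S. A. McCullough, "A Positivstellensatz for non-commutative polynomials," *Trans. Amer. Math. Soc.*, vol. 356, 2004.

[18] E. C. Du Fort and S. P. Frankel, "Stability conditions in the numerical treatment of parabolic differential equations," *Math. Tables Aids Comput.*, vol. 7, 1953.

[19] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. SIAM*, vol. 3, 1955.

[20] A. Fettweis, "Wave digital filters: Theory and practice," *Proc. IEEE*, vol. 74, 1986.

[21] E. Tadmor, "From semidiscrete to fully discrete: Stability of Runge–Kutta schemes by the energy method. II," in *Collected Lectures on the Preservation of Stability under Discretization*. SIAM, 2002.

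[22] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[23] F. Castella, P. Chartier, S. Descombes, and G. Vilmart, "Splitting methods with complex times for parabolic equations," *BIT*, vol. 49, 2009.

[24] E. Hansen and A. Ostermann, "High order splitting methods for analytic semigroups exist," *BIT*, vol. 49, 2009.

[25] H. Yoshida, "Construction of higher order symplectic integrators," *Phys. Lett. A*, vol. 150, 1990.

[26] J. D. Lawson, "Generalized Runge–Kutta processes for stable systems with large Lipschitz constants," *SIAM J. Numer. Anal.*, vol. 4, 1967.

## Appendix I. Matrix Theory

**Fact 1.** If $A$ is dissipative and $Ax=0$, then $A^*x=0$. If moreover $\ker A$ is one-dimensional, then zero is a simple eigenvalue.

*Proof.* Since $x^*(A+A^*)x=0$ and $A+A^*\preceq0$, we have $(A+A^*)x=0$, and so $A^*x=0$. The kernel of $A$ is therefore orthogonal to its range, which rules out a Jordan chain. ∎

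**Fact 2** [22, Ch. II]. A simple eigenvalue of a matrix $M$, with right and left eigenvectors $x$ and $y$, depends holomorphically on $M$. Its differential is $y^*(dM)x/(y^*x)$. Suitably normalized, $x$ and $y^*$ are holomorphic as well.

**Fact 3.** If a matrix polynomial $M(w)$ satisfies $\operatorname{spr}M(w)\le1$ for $|w|=1$, then it does so for $|w|\le1$.

*Proof.* Let $M$ have size $n$. For every integer $t\ge0$, the bound $|\operatorname{tr}M(w)^t|\le n$ holds on the circle, and hence in the disc. Thus $\sum_tz^t\operatorname{tr}M(w)^t=\sum_j(1-z\lambda_j)^{-1}$ has no pole in $|z|<1$, where the $\lambda_j$ are the eigenvalues of $M(w)$. ∎

## Appendix II. Proof of Proposition 3

Write $Z=D+B$, where $D$ is the sum of the subsystems and $B$ is the sum of the couplings. Colour the edges with at most $2\Delta-1$ colours so that each class is a matching. Let $T(t)$ be the symmetric Strang product of the exponentials of the colour classes. It is local, and $T(t)=e^{tB}+t^3K+O(4)$ for some $K$ of degree three.

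*Proof of (a).* We use complex times, as in [23], [24]. Let $\omega=1+\mathrm i/\sqrt3$. Then $\omega+\bar\omega=2$ and $\omega^3+\bar\omega^3=0$, so

$$U(t):=T(\bar\omega t/2)\,T(\omega t/2)=e^{tB}+O(4).$$

With $(b_0,b_1,b_2,b_3)=\frac18(\omega,3\bar\omega,3\omega,\bar\omega)$, set

$$F=U(b_3)\,e^{D/3}\,U(b_2)\,e^{D/3}\,U(b_1)\,e^{D/3}\,U(b_0).$$

Let $\beta_j=b_0+\dots+b_{j-1}$. Comparing the words of degree at most three in $D$ and $B$ shows that $F=e^{D+B}+O(4)$, provided that

$$\sum_{j=0}^3b_j(j/3)^q=\frac1{q+1}\quad(q=0,1,2),\qquad \frac13\sum_{j=1}^3\beta_j^q=\frac1{q+1}\quad(q=1,2).$$

These identities hold by direct substitution.

Every coupling is exponentiated at a time whose argument is at most $\pi/3$ in modulus. The couplings are symmetric and negative semidefinite, so all factors are contractions. Taking the real part of $F$ preserves the order, the locality and the contraction property. ∎

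*Proof of (b).* Let $a=1/(2-2^{1/3})$ and $U(t)=T(at)\,T((1-2a)t)\,T(at)$, as in [25]. Then $U(t)=e^{tB}+O(4)$ and $U(t)^{-1}=U(-t)$. For skew-symmetric couplings, $U(t)$ is orthogonal.

Following Lawson [26], consider the equation $\xi'=U(-t)DU(t)\xi$, whose matrix is dissipative. Apply one step of unit length of the two-stage, third-order, diagonally implicit Runge–Kutta method with diagonal entry $\gamma=(3+\sqrt3)/6$. Multiply the result by $U(1)$.

The method is algebraically stable, so the step is a contraction [2, Sec. IV.12]. Its stage solves are $U(-t)(I-\gamma D)^{-1}U(t)$, which are local. Replacing $U(t)$ by $e^{tB}$ changes the formula by $O(4)$, and turns the equation into an exact change of variables in (1). Hence the order is at least three. ∎

*Proof of (c).* Let $c=1/(\Delta+1)$ and $\tilde Z_e=Z_e/(1+\|Z_e\|_{\mathrm F}^4/c^4)$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. These matrices are dissipative, have norm at most $c$, and differ from $Z_e=hA_e$ by $O(h^5)$. As in Proposition 2, $T_3(\sum_e\tilde Z_e)$ is a local contraction of order three. ∎
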